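# Proximal Steps, Bounded Feedback, and Oracle Complexity: Sharp Sampling Budgets for Fisher-Dual Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many fresh sample gradients are needed to make the gradient of a smooth convex risk small when the noise is known only through a covariance bound. For accuracy $\varepsilon$ in the Fisher dual norm, Zantedeschi and Muthuraman give a budget of order $\varepsilon^{-4}$. The best general bounds we know, due to Foster et al., place the statistical cost between $\sigma^2\varepsilon^{-2}\log\kappa$ and $\sigma^2\varepsilon^{-2}\log^3\kappa$. Here $\sigma^2$ is the total noise variance and $\kappa$ is an effective condition number. We improve both sides and close the gap: the dimension-free statistical cost is $\Theta(\sigma^2\varepsilon^{-2}\log^2\kappa)$, and it is attained together with the optimal noiseless term. The lower bound holds for all adaptive randomized algorithms. In fixed dimension the answer is different. There, for small $\varepsilon$, Fisher-dual stationarity with confidence $1-\delta$ costs $\Theta(\varepsilon^{-2}\log(\kappa/\delta))$ samples. The upper bounds need no tail assumption beyond the covariance bound.

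## 1. Introduction

Zantedeschi and Muthuraman (2026) identify the covariance of mini-batch gradient noise and derive an oracle-complexity guarantee from it. Their Theorem 7.3 works near a nondegenerate minimizer $\theta^\star$ of a risk $L$, with sub-Gaussian noise of per-sample covariance at most $F^\star$. It states that, with probability $1-\delta$, some iterate of constant-step stochastic gradient descent (SGD) satisfies $\|\nabla L(\theta_t)\|_{(F^\star)^{-1}}\le\varepsilon$ once the number of samples is of order

$$
\frac{\kappa_F\,d_{\rm eff}\,\Delta}{\lambda_{\min}(F^\star)\,\varepsilon^4}\,\log^2\frac1\delta. \tag{1}
$$

Here $\Delta=L(\theta_0)-L(\theta^\star)$, the smoothness constant is suppressed, and $\kappa_Fd_{\rm eff}=\operatorname{Tr}F^\star/\lambda_{\min}(F^\star)\ge d$. They give no matching lower bound for this criterion. This paper replaces (1) by budgets that are optimal up to constants.

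### 1.1 Motivation: The Sampling Cost of Many Scales

Measuring one gradient to accuracy $\varepsilon$ takes about $\sigma^2/\varepsilon^2$ samples. Finding a point where the gradient is that small is harder, because the point must be located on each of about $\log\kappa$ length scales. The budget depends on how the errors made on these scales combine.

If the errors add, each scale needs accuracy $\varepsilon/\log\kappa$, and the total carries a factor $\log^3\kappa$. If their squares add, the factor is $\log^2\kappa$. If errors can be found and undone cheaply, it is $\log\kappa$. We show that the second case describes high dimension and the third describes fixed dimension.

### 1.2 Contributions and scope

Let $M$ and $\mu\ge0$ be the smoothness and strong convexity constants in the chosen metric, and put

$$
\chi=\frac{M\Delta}{\varepsilon^2},\qquad \kappa=\min\Big\{\chi,\frac M\mu\Big\},\qquad N_0=\sqrt\kappa\,\log\frac{2\chi}{\kappa}. \tag{2}
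$$

In the Fisher metric, $\sigma^2=d$.

> **Main Results (informal).**
>
> **Theorem 4.2.** In every dimension, $O(N_0+\sigma^2\varepsilon^{-2}\log^2(2\kappa))$ samples, grouped into $O(N_0)$ mini-batches, give $\varepsilon$-stationarity in mean square. Confidence $1-\delta$ costs a factor $\log(2/\delta)$.
>
> **Theorem 5.3, Corollary 5.5.** In high dimension, every algorithm needs $\Omega(N_0+\sigma^2\varepsilon^{-2}\log^2\kappa)$ samples.
>
> **Theorem 6.3, Corollary 6.4.** In fixed dimension and for small $\varepsilon$, the Fisher-dual complexity is $\Theta(\varepsilon^{-2}(\log\kappa+\log(1/\delta)))$.

Relative to (1), Theorem 4.2 replaces $\kappa_Fd_{\rm eff}$ by $d$ and the factor of order $\chi$ by $\log^2(2\kappa)$. It also removes sub-Gaussianity and returns a specified point. Our algorithms are preconditioned multistage methods, so these are not statements about constant-step SGD.

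We use convexity on the working region. The standing assumptions behind (1) provide it near $\theta^\star$, although the proof of (1) does not use it. Without convexity, the exponent $4$ cannot be improved under a variance bound alone (Arjevani et al., 2023).

### 1.3 Organization

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 proves the dimension-free upper bound and Section 5 the lower bounds. Section 6 treats fixed dimension, and Section 7 lists what remains open. Two standard tools are proved in Appendix A.

## 2. Literature Review and Positioning

**Small gradients in stochastic convex optimization.** Allen-Zhu (2018) obtained a nearly $\varepsilon^{-2}$ rate by adding quadratic regularizers of increasing strength. The closest work to ours is Foster et al. (2019). They combined this scheme with acceleration, obtaining the statistical term $\sigma^2\varepsilon^{-2}\log^3\kappa$. They also proved the lower bound $\sigma^2\varepsilon^{-2}\log\kappa$ by reduction from noisy binary search. Lan, Ouyang and Zhang (2023) removed the superfluous logarithm from regularization methods in the noiseless case, and our treatment of $N_0$ follows their idea. The recent anchoring method of Lee (2026) has complexity $\widetilde O(\varepsilon^{-3})$. To our knowledge, neither side of the $\log^2\kappa$ law was known, nor was the fixed-dimension rate for $d\ge2$.

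**Instance-dependent rates.** For a fixed, sufficiently regular risk, averaged SGD is asymptotically efficient (Polyak and Juditsky, 1992). Jiang and Pananjady (2026) give finite-sample instance-optimal guarantees whose sample-size requirement involves the smoothness of the Hessian. Our bounds are uniform over a class with no such control.

**Proximal methods and confidence.** Inexact proximal steps go back to Rockafellar (1976). For exact steps the residual does not increase (see Güler, 1991), and Lemma 4.1 is a perturbed form of that fact. Davis et al. (2021) use geometrically increasing proximal parameters to boost confidence in function values. Our inner solver is that of Lan (2012), restarted as in Ghadimi and Lan (2013a). Confidence amplification uses the selection rule of Nemirovski and Yudin (1983) and the validation step of Ghadimi and Lan (2013b).

**Lower-bound and search techniques.** Using a random rotation to reduce adaptive algorithms to linear-span methods is an established idea; see, for example, Chewi et al. (2023). Proposition 5.4 is a randomized version of the Chebyshev argument of Nemirovski (1992), included for completeness. The backtracking in Section 6 comes from noisy binary search (Feige et al., 1994; Karp and Kleinberg, 2007). The main new ingredients are the feedback bound of Lemma 5.2 and the dimension reduction of Section 6.

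*Table 1. Statistical term at constant confidence, in units of $\sigma^2/\varepsilon^2$.*

| Setting | Earlier lower bound | Earlier upper bound | This paper | Pointers |
|---|---|---|---|---|
| Dimension-free | $\log\kappa$ | $\log^3\kappa$ | $\Theta(\log^2\kappa)$ | Thm. 4.2, Thm. 5.3 |
| Fixed $d\ge2$ | $\log\kappa$ | $\log^3\kappa$ | $\Theta(\log\kappa)$ | Prop. 5.6, Thm. 6.3 |

## 3. Problem Setup and Preliminaries

The letter $C$ denotes absolute constants, $\|\cdot\|$ is the Euclidean norm, and $B(c,r)$ is a closed ball.

### 3.1 Oracle and metric

Let $L(\theta)=\mathbb E\,\ell(\theta;Z)$ with $\theta\in\mathbb R^d$. An oracle call at $\theta$ draws a fresh $Z$ and returns $\nabla_\theta\ell(\theta;Z)$. A mini-batch of size $b$ counts as $b$ calls. Algorithms may be adaptive and randomized.

**Assumption 3.1 (Covariance bound).** Given the past, each answer has mean $\nabla L(\theta)$ and covariance at most $F^\star\succ0$.

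Fix a matrix $Q\succ0$, and call $\theta$ *$\varepsilon$-stationary* if $\nabla L(\theta)^\top Q^{-1}\nabla L(\theta)\le\varepsilon^2$. The Fisher dual norm corresponds to $Q=F^\star$ and the Euclidean norm to $Q=I$.

We work in the coordinates $x=Q^{1/2}(\theta-\theta_0)$ and write $f(x)=L(\theta)$. The goal becomes $\|\nabla f(x)\|\le\varepsilon$, and the mean-square error of one answer is at most

$$\sigma^2:=\operatorname{Tr}(Q^{-1}F^\star).$$

The upper bounds use only unbiasedness and this scalar bound.

### 3.2 Local regularity and minimax complexity

**Assumption 3.2 (Local regularity).** Constants $R\in(0,\infty]$, $M>0$, $\mu\in[0,M]$ and $\Delta>0$ are given. On $\mathcal U=B(0,2R)$, the function $f$ is $\mu$-strongly convex (convex if $\mu=0$) and $\nabla f$ is $M$-Lipschitz. There is a point $x^\star\in B(0,R)$ with $\nabla f(x^\star)=0$ and $f(0)-f(x^\star)\le\Delta$.

Assumption 3.1 is needed only on $\mathcal U$. If $L$ is $C^2$ with $\nabla^2L(\theta^\star)\succ0$, then Assumption 3.2 holds for $\theta_0$ near $\theta^\star$. A Euclidean smoothness constant $M_2$ gives $M\le M_2/\lambda_{\min}(Q)$.

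We use the parameters (2) and assume $\chi\ge1$, enlarging $\Delta$ if necessary.

**Definition 3.3.** $N^\star(\varepsilon,\delta)$ is the least $N$ for which some algorithm with at most $N$ calls returns an $\varepsilon$-stationary point with probability at least $1-\delta$ on every instance satisfying Assumptions 3.1 and 3.2 with $R=\infty$.

### 3.3 Estimating the minimizer of a strongly convex function

Both algorithms use the following known tool, proved in Appendix A.1.

**Lemma 3.4 (Inner solver).** Let $\phi$ be $m$-strongly convex, $m>0$, with $\Lambda$-Lipschitz gradient on a closed convex set $D$. Let $a$ be its minimizer on $D$. Suppose unbiased gradients with mean-square error at most $\sigma^2$ are available on $D$. Given $x\in D$, an integer $J\ge1$ and $\zeta>0$, put

$$\mathcal E=4^{-J}\|x-a\|^2+\zeta^2/m^2.$$

(a) One can compute $\hat a\in D$ with $\mathbb E\|\hat a-a\|^2\le\mathcal E$, using at most $7J\sqrt{\Lambda/m}$ mini-batches and $7J\sqrt{\Lambda/m}+100\sigma^2/\zeta^2$ calls.

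(b) For $p\in(0,1)$, at $C\log(2/p)$ times that cost, one can ensure $\|\hat a-a\|^2\le\mathcal E$ with probability at least $1-p$.

## 4. Oracle Complexity: A Dimension-Free Upper Bound

### 4.1 Errors in proximal steps add in squares

For points $x_k\in\mathcal U$ and numbers $\lambda_k>0$, define

$$
a_k=\operatorname*{argmin}_{x\in\mathcal U}\Big\{f(x)+\frac{\lambda_k}2\|x-x_k\|^2\Big\},\qquad v_k=\lambda_k(x_k-a_k),\qquad e_k=\lambda_{k+1}(x_{k+1}-a_k).
$$

The algorithm will take $x_{k+1}$ to be an estimate of $a_k$, so $e_k$ is its scaled error.

**Lemma 4.1 (Residual inequality).** For any choice of these points and numbers,

$$\|v_{k+1}\|^2\le\|v_k\|^2+\|e_k\|^2\qquad\text{and}\qquad\|\nabla f(a_k)\|\le4\|v_k\|.$$

*Proof.* By optimality, $v_k=\nabla f(a_k)+n_k$, where $n_k$ lies in the normal cone of $\mathcal U$ at $a_k$. Gradients of convex functions and normal cones are monotone, so $\langle v_{k+1}-v_k,a_{k+1}-a_k\rangle\ge0$. Also $\lambda_{k+1}(a_{k+1}-a_k)=e_k-v_{k+1}$. Hence

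$$
\|v_k\|^2+\|e_k\|^2-\|v_{k+1}\|^2=\|v_k+e_k-v_{k+1}\|^2+2\langle v_{k+1}-v_k,\,e_k-v_{k+1}\rangle\ge0.
$$

If $R=\infty$, then $n_k=0$. Otherwise, use $B(x^\star,R)\subset\mathcal U$ and $\langle\nabla f(a_k),a_k-x^\star\rangle\ge0$ to obtain

$$R\|n_k\|\le\langle n_k,a_k-x^\star\rangle\le\langle v_k,a_k-x^\star\rangle\le3R\|v_k\|.$$

The second claim follows. ∎

The inequality is deterministic, so the errors $e_k$ may be biased. It relies on discarding each regularizer when the next one is introduced.

### 4.2 Upper bound

**Theorem 4.2 (Oracle complexity under a covariance bound).** Under Assumptions 3.1 and 3.2, there is an algorithm that queries only in $\mathcal U$, uses at most $CN_0$ mini-batches and

$$
N\le C\Big(N_0+\frac{\sigma^2}{\varepsilon^2}\log^2(2\kappa)\Big) \tag{3}
$$

calls, and returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. For $\delta\in(0,1)$, a budget $C\log(2/\delta)$ times as large gives $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $1-\delta$.

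*Proof.* **Step 1 (algorithm).** Set $x_0=0$ and

$$
\lambda_0=\frac{\varepsilon^2}{200\Delta},\qquad m_0=\lambda_0+\mu,\qquad \lambda_k=m_k=2^km_0\quad(k\ge1).
$$

Let $K\ge1$ be the first index with $\lambda_K\ge M$. Put

$$
\zeta^2=\frac{\varepsilon^2}{200K},\qquad J_0=1+\lceil\log_4(m_0/\lambda_0)\rceil,\qquad J_k=k+1\quad(k\ge1).
$$

For $k=0,\dots,K-1$, let $x_{k+1}$ be the estimate of $a_k$ from Lemma 3.4(a), started at $x_k$, with $m=m_k$, $\Lambda=M+\lambda_k$ and $J=J_k$. Return $x_K$.

**Step 2 (accuracy).** Strong convexity of the first subproblem gives

$$m_0\|x_0-a_0\|^2\le2\Delta. \tag{4}$$

Therefore $\|v_0\|^2\le2\lambda_0\Delta$ and

$$\mathbb E\|e_0\|^2\le8m_0\Delta\,4^{-J_0}+4\zeta^2\le2\lambda_0\Delta+4\zeta^2.$$

For $k\ge1$, Lemma 3.4 gives $\mathbb E\|e_k\|^2\le4^{-k}\mathbb E\|v_k\|^2+4\zeta^2$. Write $s_k=\mathbb E(\|v_k\|^2+\|e_k\|^2)$. By Lemma 4.1,

$$s_0\le4\lambda_0\Delta+4\zeta^2,\qquad s_k\le(1+4^{-k})s_{k-1}+4\zeta^2.$$

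Since $\prod_{k\ge1}(1+4^{-k})\le e^{1/3}<1.4$, we get $s_{K-1}\le5.6(\lambda_0\Delta+K\zeta^2)=0.056\,\varepsilon^2$.

Smoothness, $\lambda_K\ge M$ and Lemma 4.1 give $\|\nabla f(x_K)\|\le4\|v_{K-1}\|+\|e_{K-1}\|$. By Cauchy–Schwarz, $\mathbb E\|\nabla f(x_K)\|^2\le17s_{K-1}\le\varepsilon^2$.

**Step 3 (cost).** We have $M/m_0\le200\kappa$ and $m_0/\lambda_0\le1+200\chi/\kappa$. Thus $K\le C\log(2\kappa)$, and stage $0$ uses at most $CN_0$ mini-batches. Stage $k\ge1$ uses at most $7(k+1)\sqrt{400\kappa2^{-k}}$, and these numbers sum to $C\sqrt\kappa$. The remaining calls number at most $100K\sigma^2/\zeta^2\le CK^2\sigma^2/\varepsilon^2$. This proves (3).

**Step 4 (confidence).** If $\delta\le1/K$, use Lemma 3.4(b) with $p=\delta/K$ at each stage. With probability at least $1-\delta$, Step 2 then holds without expectations. The cost grows by a factor $C\log(2K/\delta)\le2C\log(2/\delta)$.

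If $\delta>1/K$, run the algorithm $q=\lceil\log_4(2/\delta)\rceil$ times at accuracy $\varepsilon/4$. By Markov's inequality, with probability at least $1-\delta/2$ some output has gradient norm at most $\varepsilon/2$.

Estimate each of the $q$ gradients with a batch of size $\lceil32q\sigma^2/(\delta\varepsilon^2)\rceil$. By Chebyshev's inequality, all errors are at most $\varepsilon/4$ with probability at least $1-\delta/2$. On both events, the output with the smallest estimated norm is $\varepsilon$-stationary. Since $q/\delta\le CK^2$, the cost is as claimed. ∎

## 5. Lower Bounds for Adaptive Algorithms

In this section $Q$ is a multiple of $F^\star$, so the covariance bound reads $(\sigma^2/d)I$ in the coordinates $x$. This includes the Fisher metric for every $F^\star$. We assume $\kappa\ge\kappa_0$, where $\kappa_0$ is an absolute constant. The value $e^{640}$ suffices and has not been optimized.

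### 5.1 The hard losses and a span reduction

Put $r=32/\kappa$. For $a\in[-1,1]^d$ define

$$
h_a(w)=\sum_{i=1}^d\Big(\frac{w_i^2}8+r\log\cosh\frac{w_i-a_i}r\Big),\qquad \partial_ih_a(w)=\frac{w_i}4+\tanh\frac{w_i-a_i}r.
$$

For an orthogonal matrix $U$, let

$$
f(x)=\frac sb\,h_a(bUx),\qquad s=\frac{4\varepsilon}{\sqrt d},\qquad b=\frac{Mr}{2s}. \tag{5}
$$

The Hessian of $f$ lies between $(4M/\kappa)I$ and $MI$, and $4M/\kappa\ge\mu$. Since $h_a\ge0$ and $h_a(0)\le d$, the initial gap is at most $sd/b=\kappa\varepsilon^2/M\le\Delta$. So Assumption 3.2 holds with $R=\infty$.

If $|w_i-a_i|\ge r$, then $|\partial_ih_a(w)|\ge\tanh1-\frac14>\frac12$. With $w=bUx$, it follows that

$$
\|\nabla f(x)\|\le\varepsilon\quad\Longrightarrow\quad|w_i-a_i|<r\ \text{ for at least }3d/4\text{ indices }i. \tag{6}
$$

The next lemma is proved in Appendix A.2.

**Lemma 5.1 (Span reduction).** Let $d>2N$. Let a random differentiable function $h$, i.i.d. vectors $\xi_1,\dots,\xi_N$ and a Haar orthogonal matrix $U$ be independent. An algorithm queries $x_1,\dots,x_N$, receives $U^\top o_t$ with $o_t=\nabla h(Ux_t)+\xi_t$, and outputs $x_{N+1}$. Put $w_t=Ux_t$.

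This process can be realized together with i.i.d. standard Gaussian vectors $G_1,\dots,G_{N+1}$, independent of $h$, and a $\sigma$-field $\mathcal F_0$ such that:

(i) $h$ and all $G_t$ are $\mathcal F_0$-measurable, and $\mathcal F_0$ is independent of $(\xi_t)$;

(ii) $w_t$ is measurable with respect to $\mathcal F_{t-1}=\mathcal F_0\vee\sigma(\xi_1,\dots,\xi_{t-1})$;

(iii) $w_t\in\operatorname{span}(G_1,\dots,G_t,o_1,\dots,o_{t-1})$.

### 5.2 Bounded feedback cannot cancel the noise

Fix $N\ge1$, and let $X$ have density $\frac{N+1}{2N}(1+|z|)^{-2}$ on $[-N,N]$. For $t>0$ and $\gamma\in\mathbb R$,

$$
\mathbb EX^2\le N,\qquad \sup_x\mathbb P(|x+X|\le t)\le\frac{1+1/N}{1+1/t},\qquad \mathbb E\min(1,\gamma^2X^2)\le2|\gamma|. \tag{7}
$$

The first bound uses $|z|/(1+|z|)\le N/(N+1)$. For the second, the density is symmetric and unimodal, so the supremum is attained at $x=0$, where we integrate. The third follows by integrating $\mathbb P(|X|>t)\le1/t$.

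Set $\tau=16/\log\kappa\le1/40$. Let the coordinates of $\xi_1,\dots,\xi_N$ be independent copies of $\tau X$. Let $a$ be uniform on $[-1,1]^d$, and let $G_t$ and $\mathcal F_t$ be as in Lemma 5.1 with $h=h_a$.

**Lemma 5.2 (Feedback bound).** Let $u_t\in[-1,1]^d$ be $\mathcal F_{t-1}$-measurable. Fix deterministic coefficients $\gamma_0\in\mathbb R$, $\alpha\in\mathbb R^{N+1}$ and $\gamma\in\mathbb R^N$ with $|\gamma_0|+\|\alpha\|_2+\|\gamma\|_1=1$. Put

$$
Y=\gamma_0a+\sum_{t=1}^{N+1}\alpha_tG_t+\sum_{t=1}^N\gamma_t(u_t+\xi_t). \tag{8}
$$

The probability that at least $d/2$ coordinates of $Y$ lie in $[-2r,2r]$ is at most $e^{-d/4}$.

*Proof.* **Step 1 (a scalar control problem).** Let $X_1,\dots,X_N$ be independent copies of $X$. Define

$$
V_N(x)=\mathbf 1\{|x|\le2r\},\qquad V_{t-1}(x)=\sup_{|u|\le1}\mathbb E\,V_t\big(x+\gamma_t(u+\tau X_t)\big).
$$

These functions are measurable, because $V_{t-1}$ is continuous if $\gamma_t\ne0$ and equals $V_t$ otherwise.

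Put $A_t=2r+\sum_{j>t}|\gamma_j|$. This bounds the displacement that the remaining feedback can repair. Backward induction gives

$$V_t(x)\le\mathbb P\Big(\Big|x+\tau\sum_{j>t}\gamma_jX_j\Big|\le A_t\Big).$$

Discard each summand whose absolute value exceeds $A_t$. The truncated summands are centered by symmetry. A union bound, Chebyshev's inequality and (7) show that, for $|x|>2A_t$,

$$
V_t(x)\le\mathbb P\Big(\Big|\tau\sum_{j>t}\gamma_jX_j\Big|>A_t\Big)\le\sum_{j>t}\mathbb E\min\Big(1,\frac{\tau^2\gamma_j^2X^2}{A_t^2}\Big)\le2\tau.
$$

**Step 2 (loss on each scale).** Let $\pi_t=\sup_x(V_t(x)-2\tau)_+\le1$. By Step 1,

$$V_t(x)\le2\tau+\pi_t\mathbf 1\{|x|\le2A_t\}. \tag{9}$$

Insert this into the recursion and use the second bound in (7):

$$
\pi_{t-1}\le\pi_t\,\frac{1+1/N}{1+\tau|\gamma_t|/(2A_t)}\le\pi_t\Big(1+\frac1N\Big)\Big(\frac{A_t}{A_{t-1}}\Big)^{\tau/2}.
$$

The last inequality is $(1+y)^{\tau/2}\le1+\tau y/2$ with $y=|\gamma_t|/A_t$. The product telescopes, so $\pi_0\le e\,(2r/A_0)^{\tau/2}$.

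**Step 3 (initial term).** Let $Y_0=\gamma_0a+\sum_t\alpha_tG_t$. Its coordinates are i.i.d.

If $A_0\ge0.01$, then $2r/A_0\le6400/\kappa\le\kappa^{-1/2}$, so $\pi_0\le e^{-3}<0.05$.

If $A_0<0.01$, then $|\gamma_0|$ or $\|\alpha\|_2$ is at least $0.495$. The density of $Y_{0,i}$ is then at most $1/0.99$, so $\mathbb P(|Y_{0,i}|\le2A_0)<0.05$.

In both cases, (9) gives $\mathbb EV_0(Y_{0,i})\le0.1$.

**Step 4 (all coordinates).** Let $Y_t=Y_0+\sum_{1\le j\le t}\gamma_j(u_j+\xi_j)$. Given $\mathcal F_{t-1}$, the vector $u_t$ is fixed and the coordinates of $\xi_t$ are independent. Hence $\prod_i(1+V_t(Y_{t,i}))$ is a supermartingale. Its initial mean is at most $1.1^d$, and its final value is $2^{\#\{i:|Y_i|\le2r\}}$. Markov's inequality bounds the required probability by $(1.1/\sqrt2)^d\le e^{-d/4}$. ∎

### 5.3 The squared logarithm is necessary

**Theorem 5.3 (Statistical lower bound).** Suppose the integer $N\ge1$ satisfies

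$$
N\le\frac{\sigma^2\log^2\kappa}{4096\,\varepsilon^2}\qquad\text{and}\qquad d\ge16(N+1)\log\big((N+1)\kappa\big).
$$

For every algorithm with $N$ calls, there is an instance satisfying Assumptions 3.1 and 3.2 on which the output is $\varepsilon$-stationary with probability less than $1/20$. The risk is $C^\infty$ and strongly convex. The noise is additive, bounded and i.i.d.

*Proof.* **Step 1 (instance).** Use (5) with $a$ uniform and $U$ Haar. Take the sample loss $f(x)+s\langle\xi,Ux\rangle$, with $\xi$ as in Section 5.2. Its gradient noise is centered. By (7), the covariance is at most

$$s^2\tau^2N\,I=\frac{4096\,\varepsilon^2N}{d\log^2\kappa}\,I\preceq\frac{\sigma^2}d\,I.$$

**Step 2 (form of the output).** After the known rescalings by $s$ and $b$, Lemma 5.1 applies. We have $o_t=w_t/4+u_t+\xi_t$, where $u_{t,i}=\tanh((w_{t,i}-a_i)/r)$ is $\mathcal F_{t-1}$-measurable and bounded by $1$.

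By induction, $w_{N+1}$ lies in the span of the vectors $G_t$ and $u_t+\xi_t$. Thus $w_{N+1}-a$ has the form (8) with random coefficients and $\gamma_0=-1$. The norm $|\gamma_0|+\|\alpha\|_2+\|\gamma\|_1$ is at least $1$. Divide by it and use (6). If the algorithm succeeds, some unit coefficient vector makes $|Y_i|\le r$ for at least $3d/4$ indices.

**Step 3 (uniformity in the coefficients).** Call $i$ *regular* if $\sum_tG_{t,i}^2\le100(N+1)$. Two applications of Markov's inequality show that, with probability at least $0.96$, at most $d/4$ indices are irregular. For regular $i$, the linear map from coefficients to $Y_i$ has norm at most $10(N+1)$, because $|a_i|\le1$ and $|u_{t,i}+\xi_{t,i}|\le1+\tau N$.

The coefficient space has dimension $2N+2$. Its unit sphere has a net of mesh $r/(10(N+1))$ with at most

$$\big(30(N+1)/r\big)^{2N+2}\le\big((N+1)\kappa\big)^{2N+2}\le e^{d/8}$$

points. If the algorithm succeeds and at most $d/4$ indices are irregular, then some net point makes $|Y_i|\le2r$ for at least $d/2$ indices.

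By Lemma 5.2, the success probability is at most $0.04+e^{-d/8}<1/20$. This is an average over $(a,U)$, so the bound holds for some fixed pair. ∎

### 5.4 The noiseless term and the matching rate

**Proposition 5.4.** Let $1\le N\le N_0/16$ and $d\ge16(N+1)^2$. For every algorithm with $N$ exact gradient calls, there is a quadratic instance on which it succeeds with probability at most $1/16$.

*Proof.* Let $\nu_0<\dots<\nu_N$ be the extremal points of the Chebyshev polynomial $T_N$, transferred to $[4M/\kappa,M]$. Lagrange interpolation gives $p(0)=\sum_jc_jp(\nu_j)$ for $\deg p\le N$, where the $c_j$ alternate in sign. Applying this identity to the Chebyshev polynomial gives

$$\Theta:=\sum_j|c_j|=T_N\Big(\frac{\kappa+4}{\kappa-4}\Big)\le\Big(\frac{\sqrt\kappa+2}{\sqrt\kappa-2}\Big)^N\le e^{8N/\sqrt\kappa}.$$

Split the coordinates into $N+1$ blocks of sizes $d_j\ge16(N+1)$. Let the diagonal matrix $D$ equal $\nu_j$ on block $j$. Choose $a$ with $\frac12\nu_j\|a^{(j)}\|^2=\Delta|c_j|/\Theta$, and put $h(w)=\frac12\langle w-a,D(w-a)\rangle$. The initial gap is $\Delta$.

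Apply Lemma 5.1 with zero noise. By induction,

$$w_{N+1}-a=-p(D)a+\sum_tq_t(D)G_t$$

for random polynomials $p,q_t$ with $\deg p\le N$ and $p(0)=1$.

The fraction of $\|a^{(j)}\|^2$ in the span of $G_1^{(j)},\dots,G_{N+1}^{(j)}$ has law $\mathrm{Beta}(\frac{N+1}2,\frac{d_j-N-1}2)$. Its mean is at most $1/16$ and its variance is at most $1/(8d_j)$. By Chebyshev's inequality and a union bound, all these fractions are at most $1/2$ with probability at least $15/16$. On that event, Cauchy–Schwarz gives

$$
\|\nabla h(w_{N+1})\|^2\ge\frac{\Delta}{\Theta}\sum_j\nu_j|c_j|p(\nu_j)^2\ge\frac{4M\Delta}{\kappa\Theta^2}\ge2\varepsilon^2.\qquad∎
$$

**Corollary 5.5 (Dimension-free minimax rate).** Put $N_1=\sigma^2\varepsilon^{-2}\log^2\kappa$. If $d\ge C\big(N_0^2+(N_1+1)\log((N_1+1)\kappa)\big)$, then, with absolute constants,

$$
N^\star(\varepsilon,1/4)=\Theta\Big(\sqrt\kappa\,\log\frac{2\chi}\kappa+\frac{\sigma^2}{\varepsilon^2}\log^2\kappa\Big).
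$$

*Proof.* Combine Theorem 4.2, Theorem 5.3 and Proposition 5.4. If $N_1<4096$, then $N_1\le CN_0$ and Proposition 5.4 alone gives the lower bound. ∎

*Remark (Fisher normalization).* For $Q=F^\star$, the squared noise level of one sample is $d$. Theorem 5.3 gives the lower bound $\Omega(d\varepsilon^{-2}\log^2\kappa)$ throughout the range $\log^2\kappa\,\log(d\kappa)\le\varepsilon^2\le d$.

*Remark (A distance bound in place of a gap bound).* Foster et al. also consider convex risks with only $\|x^\star\|\le R$ given. For $MR/\varepsilon\ge\kappa_0$, the dimension-free complexity of that class is

$$\Theta\Big(\sqrt{MR/\varepsilon}+\sigma^2\varepsilon^{-2}\log^2(MR/\varepsilon)\Big).$$

For the upper bound, run our algorithm with $\mu=0$ and $\Delta=\varepsilon R/20$. The gap was used only in (4), which now follows from $\|x_0-a_0\|\le\|x^\star\|$. For the lower bound, take $\mu=0$ and $\Delta=\varepsilon R$. Both hard families are then $(4\varepsilon/R)$-strongly convex, so their minimizers have norm at most $R$.

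### 5.5 A lower bound in every dimension

The next bound is an isotropic version of the single-logarithm bound of Foster et al., with a confidence term added.

**Proposition 5.6.** For every $d$ and $\delta\le1/4$, even with Gaussian noise,

$$N^\star(\varepsilon,\delta)\ge\frac{\sigma^2}{32\varepsilon^2}\max\Big\{\log\kappa,\ \frac1d\log\frac1{4\delta}\Big\}.$$

*Proof.* Use (5) with $U=I$, uniform $a$ and noise $\mathcal N(0,(\sigma^2/d)I)$. Removing the $\tanh$ term shifts each answer by at most $s\sqrt d=4\varepsilon$ and leaves an oracle that does not depend on $a$. By the chain rule for relative entropy, the mutual information between $a$ and the transcript is at most $\mathcal I=8Nd\varepsilon^2/\sigma^2$.

By (6), a fixed output succeeds with prior probability at most $2^dr^{3d/4}\le\kappa^{-d/2}$. Fano's inequality gives $\frac34\cdot\frac d2\log\kappa\le\mathcal I+\log2$, which implies the first bound.

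For $a=\pm(1,\dots,1)$, the two success sets are disjoint, and the relative entropy between the transcripts is at most $4\mathcal I$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-4\mathcal I}$, which is the second bound. ∎

## 6. Oracle Complexity in Fixed Dimension

We now remove one logarithm at a cost polynomial in $d$. The algorithm narrows its search until it finds two separated points near which the gradient is small. It then restricts to the hyperplane that bisects them. After $d$ such restrictions a single point remains.

In Sections 6.1 and 6.2, $V\subset\mathbb R^d$ is an affine space of positive dimension. The function $\phi:V\to\mathbb R$ is convex with $\Lambda$-Lipschitz gradient and has an unbiased oracle of mean-square error at most $\sigma^2$. Gradients and balls are taken within $V$. Put

$$
S(\rho)=\{x\in V:\|\nabla\phi(x)\|\le\rho\},\qquad\beta=\frac1{40\sqrt d},\qquad\vartheta=\frac1{180\sqrt d}.
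$$

A *$\rho$-chord* is a pair of distinct points $u,u'\in V$, each within distance $\beta\|u-u'\|$ of $S(\rho)$. If $S(\rho)\subset B(c,t)$, the length $l$ of a $\rho$-chord satisfies $l\le2t+2\beta l$. Hence

$$
S(\rho)\subset B(c,t)\ \Longrightarrow\ \text{every $\rho$-chord has length at most }3t\text{ and lies in }B(c,1.1t). \tag{10}
$$

### 6.1 A test at one scale

Given $c\in V$ and $r,\rho>0$, put $A=5\sqrt d\,r$. Let $y_i$ range over the points at displacement $\pm A$ from $c$ along the vectors of an orthonormal basis of the direction space of $V$. Define

$$a_i=\operatorname*{argmin}_{x\in V}\Big\{\phi(x)+\frac\rho{2r}\|x-y_i\|^2\Big\}.$$

The test computes estimates $\hat a_i$ and applies the first rule that fits:

1. If some $\|\hat a_i-c\|>2A$, return OUT.
2. If some $\|\hat a_i-\hat a_1\|>\vartheta r$, return FLAT with that pair.
3. If $\|\hat a_1-c\|\le2r$, return ZOOM with the ball $B(\hat a_1,r/10)$.
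4. Otherwise return OUT.

Call the test *accurate* if, for all $i$,

$$\|\hat a_i-a_i\|\le\beta\vartheta r\max\{1,\|y_i-a_i\|/(4A)\}.$$

Apply Lemma 3.4(b), started at $y_i$, with $\zeta=\beta\vartheta\rho/2$ and $J=\lceil\log_2(8A/(\beta\vartheta r))\rceil$. The test is then accurate with probability at least $1-p$ at a cost of at most

$$
Cd\log^2(2d)\,\log(2/p)\,\Big(\sqrt{1+\Lambda r/\rho}+d^2\sigma^2/\rho^2\Big). \tag{11}
$$

**Lemma 6.1 (Outcomes of an accurate test).** If the test is accurate, then:

(a) OUT implies $S(\rho)\cap B(c,r)=\emptyset$;

(b) FLAT returns a $16\sqrt d\,\rho$-chord;

(c) ZOOM returns a ball containing $S(\rho)$.

*Proof.* We have $\nabla\phi(a_i)=(\rho/r)(y_i-a_i)$. Monotonicity gives, for $z\in S(\rho)$,

$$\langle y_i-a_i,z-a_i\rangle\le r\|z-a_i\|. \tag{12}$$

Suppose some $z\in S(\rho)$ lies in $B(c,r)$. Then (12) gives $\|z-a_i\|\le r+\|y_i-z\|\le A+2r$. So $\|y_i-a_i\|\le4A$ and $\|\hat a_i-c\|\le A+4r\le2A$. Thus rule 1 does not apply.

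Whenever rule 1 does not apply, $\|\hat a_i-y_i\|\le3A$. Accuracy then forces $\|y_i-a_i\|\le4A$, and hence $\|\hat a_i-a_i\|\le\beta\vartheta r$. It follows that $\|y_i-a_i\|\le3A+r\le16\sqrt d\,r$, so $a_i\in S(16\sqrt d\,\rho)$. This proves (b).

Suppose rules 1 and 2 do not apply. Then $\|a_i-\hat a_1\|\le2\vartheta r$ for all $i$. Let $z\in S(\rho)$, and assume that $\|\hat a_1-c\|\le2r$ or $\|z-c\|\le r$. In either case

$$\langle a_i-c,z-a_i\rangle\le\min\{\|a_i-c\|,\|z-c\|\}\,\|z-a_i\|\le3r\|z-a_i\|.$$

Adding (12) gives $\langle y_i-c,z-a_i\rangle\le4r\|z-a_i\|$. Some $i$ satisfies $\langle y_i-c,z-\hat a_1\rangle\ge5r\|z-\hat a_1\|$. For that index,

$$5r\|z-\hat a_1\|\le4r\big(\|z-\hat a_1\|+2\vartheta r\big)+2A\vartheta r.$$

So $\|z-\hat a_1\|\le18\sqrt d\,\vartheta r=r/10$, which proves (c). If $z\in B(c,r)$, it also gives $\|\hat a_1-c\|\le1.1r$, so rule 4 does not apply. This completes (a). ∎

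### 6.2 Finding a chord by backtracking

**Lemma 6.2 (Chord search).** Suppose $\phi$ has a minimizer and $S(16\sqrt d\,\rho)\subset B(c_0,r_0)$. Put $\Xi=2+\Lambda r_0/\rho$. With probability at least $1-\delta$, one can find a $256d\rho$-chord using at most

$$Cd\log^2(2d)\,\log(\Xi/\delta)\,\big(\sqrt\Xi+d^2\sigma^2/\rho^2\big)$$

calls.

*Proof.* **Step 1 (search).** Keep a stack of balls, initially containing $B(c_0,r_0)$. Perform $T=\lceil C\log(\Xi/\delta)\rceil$ tests, each on the current top ball, with threshold $\rho$ and $p=1/100$. On ZOOM, push the returned ball. On OUT, pop the top ball unless it is the initial one. On FLAT, record the pair and leave the stack unchanged.

Let $E$ be the number of inaccurate tests. By Azuma's inequality, $E\le T/20$ with probability at least $1-\delta/2$. Work on this event.

**Step 2 (most tests record a chord).** The initial ball and every ball pushed by an accurate test contain $S(\rho)$. An accurate test never returns OUT on such a ball. Hence each accurate OUT removes a ball pushed by an inaccurate test, and there are at most $E$ accurate OUTs.

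The set $S(\rho)$ contains a ball of radius $\rho/\Lambda$ about the minimizer, and radii on the stack decrease by factors of ten. So at most $\log_{10}\Xi$ accurately pushed balls remain at the end. All others were removed by inaccurate tests. Thus there are at most $\log_{10}\Xi+E$ accurate ZOOMs.

At least $T-\log_{10}\Xi-3E>T/2$ tests therefore record a $\rho'$-chord, where $\rho'=16\sqrt d\,\rho$.

**Step 3 (one reliable test).** Let $B(c,r/2)$ be a smallest ball that contains more than $T/2$ recorded pairs. Then $r>0$, and (10) gives $r\le2.2r_0$. At most $E$ records are not $\rho'$-chords, so this ball contains a $\rho'$-chord. Consequently $B(c,r)$ meets $S(\rho')$.

Test $B(c,r)$ with threshold $\rho'$ and $p=\delta/2$, and suppose the test is accurate. By Lemma 6.1(a), it does not return OUT. If it returned ZOOM, Lemma 6.1(c) and (10) would place every $\rho'$-chord in one ball of radius $0.11r$. This contradicts the minimality of $r/2$. So the test returns FLAT, and its pair is a $256d\rho$-chord.

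The cost follows from (11). If a step is undefined or would exceed the budget, the procedure stops. This happens only on the failure event. ∎

### 6.3 Dimension reduction and the matching rate

**Theorem 6.3 (Fixed-dimension upper bound).** For every $d$, $Q$ and $\delta\in(0,1)$,

$$N^\star(\varepsilon,\delta)\le Cd^{11}\Big(N_0+\frac{\sigma^2}{\varepsilon^2}\Big)\log\frac{2\kappa}\delta.$$

*Proof.* Put $\omega=\varepsilon/(3d^{3/2})$, $\bar\rho=\beta\omega/3$ and $\rho=\bar\rho/(256d)$. We construct affine spaces $\mathbb R^d=V_0\supset\dots\supset V_d$ with $\dim V_j=d-j$, centers $c_j\in V_j$, radii $r_j$, and functions

$$\phi_j(x)=f(x)+\sum_{i\le j}\frac{\lambda_i}2\|x-c_i\|^2.$$

Let $S_j$ be the set $S(\bar\rho)$ for the restriction of $\phi_j$ to $V_j$. We maintain

$$S_j\subset B(c_j,r_j),\qquad\lambda_jr_j\le\omega. \tag{13}$$

Each of the at most $d+1$ random subroutines below is run with failure probability $\delta/(d+1)$. We work on the event that all succeed.

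**Step 1 (initialization).** If $\kappa=\chi$, take $c_0=0$, $r_0=4\Delta/\omega$ and $\lambda_0=\omega/r_0$. For $z\in S_0$, convexity gives $\frac{\lambda_0}2\|z\|^2\le\Delta+\bar\rho\|z\|$. Since $\bar\rho\le\omega/4$, this implies $\|z\|\le r_0$.

If $\kappa<\chi$, then $\mu=M/\kappa$. Take $\lambda_0=0$ and $r_0=\omega/\mu$. Since $\|x^\star\|^2\le2\Delta/\mu$, Lemma 3.4(b) with $\zeta=\omega/4$ and $J=\lceil\log_4(144d^3\chi/\kappa)\rceil$ finds $c_0$ within $r_0/2$ of $x^\star$. Then $S_0\subset B(x^\star,\bar\rho/\mu)\subset B(c_0,r_0)$.

In both cases $\phi_0$ is strongly convex and $Mr_0\le36d^3\kappa\omega$.

**Step 2 (one restriction).** Apply Lemma 6.2 to $\phi_j$ on $V_j$, obtaining a $\bar\rho$-chord $(u,u')$ of length $l$. Set

$$
c_{j+1}=\frac{u+u'}2,\qquad n_j=\frac{u-u'}l,\qquad r_{j+1}=3\beta l,\qquad\lambda_{j+1}=\frac{\omega}{r_{j+1}}=\frac{\bar\rho}{\beta^2l}.
$$

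Let $V_{j+1}=\{x\in V_j:\langle x-c_{j+1},n_j\rangle=0\}$.

To check (13), choose $a,a'\in S_j$ within $\beta l$ of $u,u'$. The segment $[a,a']$ meets $V_{j+1}$ at a point $y$ with $\|y-c_{j+1}\|\le\beta l$. Take $z\in S_{j+1}$ and put $t=\|z-c_{j+1}\|$. Convexity at $a$, $a'$ and $z$ gives

$$
\phi_j(y)\le\max\{\phi_j(a),\phi_j(a')\}\le\phi_j(z)+\bar\rho(t+l),\qquad\phi_{j+1}(z)\le\phi_{j+1}(y)+\bar\rho(t+l).
$$

Adding these inequalities yields $\frac12\lambda_{j+1}(t^2-\beta^2l^2)\le2\bar\rho(t+l)$. For $q=t/(\beta l)$ this reads $q^2\le5+4\beta q$. So $q<3$, and (13) holds for $j+1$.

**Step 3 (the last point is stationary).** Return $\hat x=c_d$, which lies in every $V_j$. By (10), $r_{j+1}\le r_j/4$ and $\|c_{j+1}-c_j\|\le1.1r_j$. Hence $\|\hat x-c_j\|\le1.5r_j$ for all $j$.

Write $g=\nabla f(\hat x)$ and $g_j=\nabla\phi_j(\hat x)$, both taken in $\mathbb R^d$. By (13), $\|g_j-g\|\le1.5d\omega$ for $j<d$.

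Consider the points $a,a'$ of the $j$th restriction. The vectors $a-\hat x$ and $a'-\hat x$ are within $5.5\beta l$ of $ln_j/2$ and $-ln_j/2$, respectively. Monotonicity gives $\langle g_j,a-\hat x\rangle\le\bar\rho\|a-\hat x\|\le\bar\rho l$, and the same holds for $a'$. Therefore

$$
|\langle g_j,n_j\rangle|\le2\bar\rho+11\beta\|g_j\|,\qquad\text{and so}\qquad|\langle g,n_j\rangle|\le11\beta\|g\|+2d\omega.
$$

The vectors $n_0,\dots,n_{d-1}$ form an orthonormal basis. Thus $\|g\|\le\frac{11}{40}\|g\|+2d^{3/2}\omega$, which gives $\|g\|\le3d^{3/2}\omega=\varepsilon$.

**Step 4 (cost).** For $j<d$, the smoothness constant $\Lambda_j=M+\sum_{i\le j}\lambda_i$ satisfies $\Lambda_jr_j\le Mr_0+d\omega$. So each use of Lemma 6.2 has $\Xi\le Cd^{9/2}\kappa$. Also $d^2\sigma^2/\rho^2\le Cd^8\sigma^2/\varepsilon^2$. Sum over the $d$ searches, add the initialization, and use $\log^3(2d)\le Cd$. This gives the stated budget. The algorithm stops if it would exceed that budget. ∎

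**Corollary 6.4 (Fisher-dual complexity in fixed dimension).** Let $Q=F^\star$, $\kappa\ge\kappa_0$, $\delta\le1/4$ and $\varepsilon\le d/\sqrt{2M\Delta}$. With constants depending only on $d$,

$$N^\star(\varepsilon,\delta)=\Theta\Big(\frac{\log\kappa+\log(1/\delta)}{\varepsilon^2}\Big).$$

*Proof.* Here $\sigma^2=d$ and $N_0\le\sqrt{2\chi}\le d/\varepsilon^2$. Apply Theorem 6.3 and Proposition 5.6. ∎

## 7. Discussion

### 7.1 Summary of Contributions

Under a covariance bound, the dimension-free statistical cost of $\varepsilon$-stationarity for a smooth convex risk is $\sigma^2\varepsilon^{-2}\log^2\kappa$. The upper bound holds because proximal errors add in squares. The lower bound holds because, in a hidden basis, rare large errors remove a small fraction of the coordinates on every scale, and bounded gradient feedback cannot recover them. In fixed dimension, backtracking and dimension reduction bring the cost down to $\varepsilon^{-2}\log(\kappa/\delta)$.

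### 7.2 Operational Implications for Sampling Budgets

Theorem 4.2 gives an explicit allocation. Use about $\log\kappa$ proximal stages, and give each about $\sigma^2\varepsilon^{-2}\log\kappa$ samples. Within a stage, double the batch size at each restart. The number of sequential updates is then of the same order as in the noiseless problem.

### 7.3 Limitations and Future Work

We do not determine the transition between the two dimension regimes, and the factor $d^{11}$ has not been optimized. Theorem 6.3 assumes convexity on all of $\mathbb R^d$, whereas Theorem 4.2 is local. The factor $\log(2/\delta)$ in Theorem 4.2 is not claimed to be optimal. Both algorithms need the metric and the problem constants as input.

The noise in Theorem 5.3 is bounded, but its coordinates are far from Gaussian. For isotropic Gaussian noise in high dimension, our results leave the factor between $\log\kappa$ and $\log^2\kappa$. The statistical lower bounds also rely on fresh sampling, and they do not cover methods that evaluate one sample at several points.

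## Appendix A. Technical Lemmas

### A.1 Proof of Lemma 3.4

**One round.** Let $T=\lceil6\sqrt{\Lambda/m}\rceil\le7\sqrt{\Lambda/m}$, and put

$$\alpha_t=\frac2{t+1},\qquad\gamma_t=\frac t{4\Lambda},\qquad\Gamma_t=\frac{t(t+1)}{8\Lambda}.$$

Start from $x_0=z_0=x$. For $t=1,\dots,T$, set

$$
y_t=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1},\quad z_t=\Pi_D(z_{t-1}-\gamma_t\hat g_t),\quad x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t.
$$

Here $\Pi_D$ is the projection onto $D$, and $\hat g_t=\nabla\phi(y_t)+\xi_t$ is a mean of $b$ samples. Write $q_t=\phi(x_t)-\phi(a)$. Smoothness and convexity at $y_t$ give

$$
\Gamma_tq_t\le\Gamma_{t-1}q_{t-1}+\gamma_t\langle\hat g_t-\xi_t,z_t-a\rangle+\tfrac14\|z_t-z_{t-1}\|^2.
$$

The projection inequality and Young's inequality give

$$2\gamma_t\langle\hat g_t,z_t-a\rangle\le\|z_{t-1}-a\|^2-\|z_t-a\|^2-\|z_t-z_{t-1}\|^2,$$

$$-\gamma_t\langle\xi_t,z_t-z_{t-1}\rangle\le\gamma_t^2\|\xi_t\|^2+\tfrac14\|z_t-z_{t-1}\|^2.$$

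The remaining term $\langle\xi_t,z_{t-1}-a\rangle$ has mean zero. Sum over $t$, and use $\sum_t\gamma_t^2\le\gamma_T\Gamma_T$ and $q_T\ge\frac m2\|x_T-a\|^2$. This gives

$$
\mathbb E\|x_T-a\|^2\le\frac{8\Lambda\|x-a\|^2}{mT^2}+\frac{T\sigma^2}{2m\Lambda b}\le\frac14\|x-a\|^2+\frac{25\sigma^2}{m^2Tb}.
$$

**Part (a).** Run $J$ rounds, each started at the previous output, with batch sizes $b_j=\lceil50\cdot2^{j-J}\sigma^2/(T\zeta^2)\rceil$. The noise terms contribute at most $\frac{\zeta^2}{2m^2}\sum_{j\le J}2^{j-J}\le\zeta^2/m^2$. The number of calls is at most $JT+100\sigma^2/\zeta^2$.

**Part (b).** Make $n=\lceil8\log(2/p)\rceil$ runs of (a) with parameters $J+3$ and $\zeta/6$. Given the earlier runs, each output is within $\sqrt{\mathcal E}/3$ of $a$ with probability at least $3/4$. By Azuma–Hoeffding, more than half of the outputs are this close, except with probability $e^{-n/8}\le p$.

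Select the output that is the center of the smallest ball containing a strict majority of the outputs. On the good event, this ball has radius at most $2\sqrt{\mathcal E}/3$ and contains a good output. Its center is therefore within $\sqrt{\mathcal E}$ of $a$. ∎

### A.2 Proof of Lemma 5.1

Condition on $h$, on all $\xi_t$ and on the algorithm's seed, and reveal $U$ only as it is used. Before query $t$, the matrix is known on $E=\operatorname{span}(x_j,U^\top o_j:j<t)$, which it maps onto $E'=\operatorname{span}(w_j,o_j:j<t)$. By invariance of Haar measure, its conditional law on $E^\perp$ is that of a uniform isometry onto $E'^\perp$. This property persists when $U$ or $U^\top$ is revealed on one more vector determined by the history.

Since $\dim E'\le2N<d$, we may generate

$$
w_t=UP_Ex_t+\|P_{E^\perp}x_t\|\,\frac{P_{E'^\perp}G_t}{\|P_{E'^\perp}G_t\|},
$$

where $P$ denotes orthogonal projection and $G_t$ is a fresh Gaussian vector. Generate $U^\top o_t$ in the same way, using the updated subspaces and another fresh Gaussian vector $G'_t$.

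Let $\mathcal F_0$ be generated by $h$, the seed and all $G_t,G'_t$. The construction of $w_t$ uses only $\mathcal F_0$ and $\xi_1,\dots,\xi_{t-1}$, which gives (i) and (ii). Finally, $w_t\in E'+\operatorname{span}(G_t)$, and (iii) follows by induction. ∎
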